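\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\calV}{\mathcal V}
\newcommand{\calS}{\mathcal S}
\newcommand{\calG}{\mathcal G}
\newcommand{\calP}{\mathcal P}
\newcommand{\calE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{The number of matrix-vector products needed for higher-order\\ Fr\'echet derivatives and parameter-dependent matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If polynomials of degree $k$ approximate $f$ to a tolerance $\eps$, then $f(A)\vc b$ can be computed with $k$ products with $A$. Known methods for derivatives of $f(A)\vc b$, and for families $f(A+t_1E_1+\dots+t_dE_d)\vc b$, need many times more. We prove that this is unavoidable for any randomized algorithm, in the worst case over symmetric $A$ of unrestricted size with spectrum in a given interval. For analytic $f$ whose degree $k$ grows regularly as $\eps\to0$, such as the exponential, square root and logarithm, a derivative whose block triangular embedding has $N$ diagonal blocks requires asymptotically between $Nk/2$ and $Nk$ products. A family with a fixed number $d$ of parameters requires $\Theta(k^{d+1})$ products. For positive definite linear systems, we determine the exact leading constant for derivatives of any order and for one-parameter families. The main tool is a direct sum theorem for every continuous $f$: up to a logarithmic factor in the tolerance, sharing products among right-hand sides saves at most about a factor of two. An example shows that this factor is optimal.
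\end{abstract}

\section{Introduction}

This work studies the cost of applying a matrix function to a vector when the matrix varies. Given $A,E_1,\dots,E_d\in\R^{n\times n}$ and $\vc b\in\R^n$, consider
\begin{equation}\label{eq:family}
 \vc y(t)=f(A(t))\,\vc b,\qquad A(t)=A+t_1E_1+\dots+t_dE_d .
\end{equation}
Sensitivity analysis asks for derivatives $\partial^\alpha\vc y(0)$, which are the actions on $\vc b$ of Fr\'echet derivatives of $f$ of order $r=|\alpha|$. Parameter fitting and uncertainty quantification ask for $\vc y(t)$ at many values of $t$. For large $n$, a natural measure of cost is the number of products with $A$.

Suppose that $f$ can be replaced by a polynomial of degree $k$, so that $\vc y(0)$ costs $k$ products. The standard approaches to the other tasks multiply this number.
\begin{description}
\item[Block triangular embeddings:] A first derivative can be read off from $f\big(\big[\begin{smallmatrix}A&E\\0&A\end{smallmatrix}\big]\big)$; see~\cite{NH}. Kressner and Oehme~\cite{KO} designed an Arnoldi method for this embedding and bounded its error by polynomial approximation on the numerical range of $A$. Each step uses two products with $A$. For $\partial^\alpha\vc y(0)$, one can use
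\[
 N=(\alpha_1+1)\cdots(\alpha_d+1)
\]
diagonal blocks, and hence $Nk$ products. Here $N=r+1$ for one direction and $N=2^r$ for $r$ different directions~\cite{HR,NH}.
\item[Expansion in the parameters:] Horner's scheme yields all coefficients of the polynomial $\vc y(t)$ with $\binom{k+d}{d+1}$ products, about $k^2/2$ for one parameter.
\item[Shared subspaces:] Block Krylov methods~\cite{FLS}, recycling~\cite{Parks} and low-rank methods~\cite{KT} aim to reduce such costs by letting one product serve several problems. For shifted matrices $A+tI$, a single Krylov subspace serves all values of $t$.
\end{description}
The question is whether sharing can remove the factors $N$ and $k^d$ in general.

Existing lower bounds do not answer it. The optimality of Krylov methods for one linear system goes back to~\cite{NY} and has been extended to randomized algorithms in~\cite{BHSW,DEM,Shamir}. Building on~\cite{Chewi}, Derezi\'nski, Epperly and Meyer~\cite{DEM} treat general $f$. These bounds never exceed the polynomial degree. Two results of a different kind are closer in spirit. Simchowitz, El Alaoui and Recht~\cite{SAR} show that the cost of computing dominant eigenvectors grows in proportion to their number. Nisan's rank method~\cite{Nisan} gives lower bounds for the \emph{exact} evaluation of noncommutative polynomials by branching programs. The following example shows that approximate evaluation behaves differently, already for two right-hand sides.

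\begin{example}\label{ex:two}
Let $A$ be symmetric with $\|A\|_2\le1$, let $\ell\ge3$ and $0<\eta<1$, and let $\vc b_1,\vc b_2$ be unit vectors. With $\ell$ products, compute
\[
 \vc v_0=\vc b_1,\quad \vc v_1=\vc b_2,\quad \vc v_{j+1}=2\eta A\vc v_j-\vc v_{j-1},\quad j=1,\dots,\ell .
\]
With the Chebyshev polynomials $T_j,U_j$, write $y^{\ell-1}=\sum_{j=1}^\ell\gamma_jU_{j-1}(y)$ and set $g=\sum_{j=1}^\ell\gamma_jT_j$. The transfer matrix $M=\big[\begin{smallmatrix}0&1\\-1&2y\end{smallmatrix}\big]$ satisfies $M^j=T_j(y)I+U_{j-1}(y)(M-yI)$. Hence $\sum_j\gamma_j\vc v_j$ and $\sum_j\gamma_j\vc v_{j+1}$ approximate $f(A)\vc b_1$ and $f(A)\vc b_2$, for $f(x)=g(\eta x)$, with error at most $\eps=2\eta^{\ell-1}$.

On the other hand, $g$ is the polynomial part at infinity of $y^{\ell-1}\sqrt{y^2-1}$, so that $g(y)=y^\ell-\frac12y^{\ell-2}-\cdots$. Approximating $f$ on $[-1,1]$ to any fixed multiple of $\eps$ therefore requires degree at least $\ell-2$ when $\eta$ is small. Two right-hand sides have been treated for almost the price of one.
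\end{example}

In this work, we show that the factor of two in Example~\ref{ex:two} is essentially the most that sharing can gain, for any function and any number of right-hand sides. We then deduce that the first two approaches above are optimal up to constant factors.

\subsection{Model and main results}\label{sec:results}

Throughout, $A$ is real symmetric with $\|A\|_2\le1$, right-hand sides are unit vectors, and $f$ is real on $[-1,1]$. Other spectral intervals are handled by an affine change of variable. An algorithm accesses $A$ through at most $q$ adaptively chosen products. All other data, \emph{including the directions $E_i$}, are given explicitly. It may use randomness and arbitrary measurable computations in exact arithmetic. For every $n$ and every input, it must approximate all requested vectors to Euclidean error $\eps$ with probability at least $2/3$. We consider the least such $q$ for three tasks.
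\begin{description}
\item[$Q^{(m)}(f,\eps)$:] Compute $f(A)\vc b_1,\dots,f(A)\vc b_m$.
\item[$Q_\alpha(f,\eps)$:] Compute $\partial^\alpha\vc y(0)$, where $\|E_i\|_2\le1$.
\item[$Q_\calP(f,\eps)$:] Compute $\vc y(t)$ for all $t\in\calP\subset[-1,1]^d$, where the $E_i$ are symmetric and $\|A(t)\|_2\le1$ on $[-1,1]^d$.
\end{description}
Let $\calE_k(f)$ be the error of best uniform approximation on $[-1,1]$ by polynomials of degree at most $k$, and set
\[
 k_f(\eps)=\min\{k:\calE_k(f)\le\eps\},\qquad \Lambda=\log(1/\eps).
\]

\begin{theorem}\label{thm:sum}
There is an absolute constant $C$ such that, for every continuous $f$, every $m\ge1$, $\eps>0$ and $0<\delta\le1$,
\[
 \frac{m}{2+\delta}\big(k_f(\eps')-1\big)\le Q^{(m)}(f,\eps)\le m\,k_f(\eps),\qquad
 \eps'=\frac{C\eps}{\sqrt\delta}\log\big(mk_f(\eps)+2\big).
\]
\end{theorem}

Applying Example~\ref{ex:two} to pairs of right-hand sides shows that $2+\delta$ cannot be replaced by a number below $2$.

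We call $f$ \emph{analytic} if it is analytic near $[-1,1]$; then $k_f(\eps)=O(\Lambda)$. We call an analytic $f$ \emph{regular} if $k_f(\eps^\vartheta)/k_f(\eps)\to\vartheta$ as $\eps\to0$ for every $\vartheta>0$. For $\omega>1$, set $\rho=\omega-\sqrt{\omega^2-1}$. The functions $(\omega-x)^{\pm1/2}$, $\log(\omega-x)$ and the \emph{resolvent} $1/(\omega-x)$ are regular, with $k_f(\eps)\sim\Lambda/\log(1/\rho)$. So is $e^{\tau x}$ for $\tau\ne0$, with $k_f(\eps)\sim\Lambda/\log\Lambda$. All asymptotic statements refer to $\eps\to0$ with the other quantities fixed.

\begin{theorem}\label{thm:der}
Let $f$ be analytic and not a polynomial, and let $r=|\alpha|\ge1$. For sufficiently small $\eps$,
\[
 \frac N2\big(k_f(\eps\Lambda^3)-2r\big)-1\le Q_\alpha(f,\eps)\le N\,k_f(\eps\Lambda^{-2r-5}).
\]
For regular $f$, the ratio $Q_\alpha(f,\eps)/(Nk_f(\eps))$ therefore lies between $\frac12-o(1)$ and $1+o(1)$. For the resolvent, it tends to $1$.
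\end{theorem}

\begin{theorem}\label{thm:par}
Let $f$ be regular and $k=k_f(\eps)$.
\begin{itemize}
\item[(a)] If $d=1$ and $\calP$ consists of $m$ points, then $(\frac12-o(1))mk\le Q_\calP(f,\eps)\le mk$. For the resolvent, $Q_\calP(f,\eps)\sim mk$.
\item[(b)] If $\calP=[-1,1]^d$, there is $c=c(f,d)>0$ such that, for sufficiently small $\eps$,
\[
 c\,k^{d+1}\le Q_\calP(f,\eps)\le\binom{k+d}{d+1}.
\]
\end{itemize}
\end{theorem}

For the resolvent, the last task is the solution of a family of positive definite linear systems with condition numbers at most $\kappa=(\omega+1)/(\omega-1)$. Then $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is the convergence factor of the conjugate gradient method (CG). Let $K(\cdot)$ be the complete elliptic integral of the first kind as a function of the modulus, and set
\[
 \lambda(\omega)=\frac{\pi K(\sqrt{1-\omega^{-2}})}{2K(1/\omega)} .
\]

\begin{theorem}\label{thm:lin}
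For $f(x)=1/(\omega-x)$ and $d=1$,
\[
 Q_{[-1,1]}(f,\eps)\sim\frac{\log^2(1/\eps)}{2\lambda(\omega)\log(1/\rho)} .
\]
\end{theorem}

For large $\kappa$, the coefficient of $\log^2(1/\eps)$ behaves like $\sqrt\kappa\,\log(4\kappa)/(2\pi^2)$.

These are worst-case results, and we do not try to keep the hard matrices small. They do not rule out savings on structured problems. Except for the resolvent, we do not determine the constant between $1/2$ and $1$ for a given $f$. In particular, for first derivatives the lower bound exceeds the cost of $f(A)\vc b$ only for the resolvent. There, the two products per degree used in~\cite{KO} are asymptotically optimal.

\section{Sharing products among right-hand sides}

\subsection{Preliminaries}\label{sec:prelim}

The polynomials $U_j$ are orthonormal for the weight $\frac2\pi\sqrt{1-x^2}$. We identify a function $f=\sum_jc_jU_j$ with the sequence $\vc f=(c_0,c_1,\dots)\in\ell^2$, and $\R^m$-valued functions with elements of $\ell^2\otimes\R^m$. Distances refer to this Hilbert space. Multiplication by $x$ becomes $J=(B+B^T)/2$, where $B(c_0,c_1,\dots)=(c_1,c_2,\dots)$ is the backward shift, and $\vc f=f(J)\vc e_0$. We also write $B$ and $J$ for $B\otimes I$ and $J\otimes I$.

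For $\zeta=(u+u^{-1})/2$ with $0<|u|<1$, and $-1<s<1$, one checks row by row that
\begin{equation}\label{eq:res}
 \big(\zeta I-J-\tfrac s2\vc e_0\vc e_0^T\big)^{-1}\vc e_0=\frac{2u}{1-su}\,(1,u,u^2,\dots).
\end{equation}
This is an eigenvector of $B$ with eigenvalue $u$. For analytic $f$, Cauchy's formula thus gives
\begin{equation}\label{eq:coef}
 c_j=\frac1{2\pi\mathrm i}\oint 2u^{j+1}f(\zeta)\,d\zeta,\qquad
 f\big(J+\tfrac s2\vc e_0\vc e_0^T\big)\vc e_0=(I-sB)^{-1}\vc f .
\end{equation}
In particular, the $c_j$ decay exponentially. For the resolvent, $c_j=2\rho^{j+1}$ and $B\vc f=\rho\vc f$.

We regard functions of $x$ as functions of $z$ through $x=(z+z^{-1})/2$. With the normalized arc length $\sigma$ on the unit circle, every $g=\sum_jg_jU_j$ with $\vc g\in\ell^2$ satisfies
\begin{equation}\label{eq:circle}
 g_j=\int g\,z^j(1-z^2)\,d\sigma,\qquad \int|g|^2\,|1-z^2|^2\,d\sigma=2\|\vc g\|_2^2 .
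\end{equation}

Let $\calV_0=\R^m$ be the constant vectors in $\R[x]^m$, and let
\[
 \calV_j=\calV_{j-1}+\operatorname{span}\{x\,\vc p_j\}\quad\text{for some }\vc p_j\in\calV_{j-1},\qquad j=1,\dots,q .
\]
We call $\calV_q$ a \emph{$q$-step space}. It describes what can be built from $m$ right-hand sides by linear combinations and $q$ products, as in Example~\ref{ex:two}. The following lemma assigns a Blaschke--Potapov factor to each product.

\begin{lemma}\label{lem:theta}
Every $q$-step space $\calV$ is invariant under $B$. Moreover, there is an $m\times m$ matrix polynomial $\Theta(z)$, unitary for $|z|=1$ and with $\det\Theta(z)=z^q$, such that $\Theta\vc p$ is a polynomial in $z$ for every $\vc p\in\calV$.
\end{lemma}

\begin{proof}
Invariance follows by induction from $B\calV_0=0$ and $2BJ=B^2+I$. For the second claim, start with $\Theta=I$ and suppose that $\Theta$ has been found for $\calV_{j-1}$. The Laurent polynomial $x\,\Theta\vc p_j$ has at most a simple pole at $z=0$, and its residue is a multiple of a real unit vector $\vc v$. Replace $\Theta$ by $(I+(z-1)\vc v\vc v^T)\Theta$. The new factor removes the pole, is unitary on the circle, and has determinant $z$.
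\end{proof}

\subsection{Approximation from $q$-step spaces}

For the resolvent, the determinant of $\Theta$ gives a lower bound directly.

\begin{lemma}\label{lem:pole}
Let $f(x)=1/(\omega-x)$, let $\calV$ be a $q$-step space, and let $W=[\vc w_1,\dots,\vc w_m]\in\R^{m\times m}$. If $\dist(\vc f\otimes\vc w_i,\calV)\le\eta$ for all $i$, then $\rho^q|\det W|\le(\eta/\rho^2)^m$.
\end{lemma}

\begin{proof}
We have $f=2\rho z/((z-\rho)(1-\rho z))$. For $\vc p\in\calV$, the residue theorem gives
\[
 \frac1{2\pi\mathrm i}\oint_{|z|=1}\Theta\,(f\vc w_i-\vc p)(1-z^2)\,dz=2\rho^2\,\Theta(\rho)\vc w_i .
\]
By~\eqref{eq:circle}, it follows that $2\rho^2\|\Theta(\rho)\vc w_i\|_2\le\sqrt2\,\eta$. Hadamard's inequality for $\Theta(\rho)W$ concludes the proof.
\end{proof}

A general function has no pole at which to evaluate $\Theta$. Also, a $q$-step space may contain polynomials of degree $q$, far above the average $q/m$. The next lemma, the core of this work, shows that they do not help. Its proof adapts the $\bar\partial$ argument of Wolff's theorem on ideals of bounded analytic functions~\cite[Ch.~VIII]{Garnett}. The factor two corresponds to the critical exponent in that problem~\cite{Treil} and in Skoda's division theorem~\cite{Skoda}.

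\begin{lemma}\label{lem:key}
Let the columns of $F\in\R[x]^{m\times m}$ lie in a $q$-step space, and set $a=q/m$. For a measurable function $g$ on $[-1,1]$, let $\err=m^{-1/2}\|F-gI\|_F$. Then, for every integer $j>2a$ and every complex polynomial $h(z)$ with $gh\in L^1(\sigma)$,
\[
 \Big|\int g\,z^jh\,d\sigma\Big|\le\Big(1+\sqrt{\frac a{j-2a}}\Big)\int\err\cdot|h|\,d\sigma .
\]
\end{lemma}

\begin{proof}
Take $\Theta$ from Lemma~\ref{lem:theta}. The vectors $\theta=m^{-1/2}\operatorname{vec}\Theta$ and $\psi=m^{-1/2}\operatorname{vec}(\Theta F)$ are polynomials in $z$. On the circle, $\|\theta\|=1$ and $\|\psi-g\theta\|=\err$. The arithmetic-geometric mean inequality for the squared singular values of $\Theta$ gives
\begin{equation}\label{eq:amgm}
 \|\theta(z)\|\ge|\det\Theta(z)|^{1/m}=|z|^a .
\end{equation}
Hence $\theta=z^\ell\theta_0$, where $\ell\le a$ and $\theta_0$ has no zeros. Define $w=\theta^*\psi/\|\theta\|^2$. On the circle, $|w-g|\le\err$. It thus remains to bound $\int wz^jh\,d\sigma$.

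Since $j-1\ge\ell$, the function $z^{j-1}w$ is smooth on the closed disk. Stokes' theorem gives
\begin{equation}\label{eq:stokes}
 \int w\,z^jh\,d\sigma=\frac1\pi\iint z^{j-1}h\,\bar\partial w,
\end{equation}
where double integrals are area integrals over the unit disk. In terms of the exterior product, direct differentiation yields, for $z\neq0$,
\[
 \bar\partial w=\frac{(\theta\wedge\theta')^*(\theta\wedge\psi)}{\|\theta\|^4},\qquad
 \chi:=\frac{\|\theta\wedge\theta'\|^2}{\|\theta\|^4}=\frac12\Delta\log\|\theta_0\| .
\]
The vector $h\,\theta\wedge\psi$ is a polynomial, so its norm is subharmonic. On the circle, this norm is at most $\err\cdot|h|$, because $\theta\wedge\psi=\theta\wedge(\psi-g\theta)$. Let $H$ be the harmonic function with boundary values $\|h\,\theta\wedge\psi\|$. Then $H(0)\le\int\err\cdot|h|\,d\sigma$, and~\eqref{eq:amgm} implies
\[
 |z^{j-1}h\,\bar\partial w|\le H\sqrt\chi\;|z|^{j-1-2a}.
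\]

By the mean value property,
\begin{equation}\label{eq:int1}
 \frac1\pi\iint H\,|z|^{2(j-1-2a)}=\frac{H(0)}{j-2a}.
\end{equation}
The smooth function $\log\|\theta_0\|$ vanishes on the circle and is at least $(a-\ell)\log|z|$ inside. Its outer normal derivative is therefore at most $a$. Green's identity, applied to dilations of $H$ and followed by a limit, gives
\begin{equation}\label{eq:int2}
 \frac1\pi\iint H\chi=\int H\,\partial_n\log\|\theta_0\|\,d\sigma\le aH(0).
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:int1} and~\eqref{eq:int2} bound the modulus of~\eqref{eq:stokes} by $H(0)\sqrt{a/(j-2a)}$.
\end{proof}

In Section~\ref{sec:appl}, we will use the two lemmas in the following form.

\begin{corollary}\label{cor:main}
Let $f$ be analytic and not a polynomial. There is $\eta_0=\eta_0(f)>0$ with the following property. If $\calV$ is a $q$-step space, $s\ge0$ is an integer, $0<\eta\le\eta_0$, and $\dist(B^s\vc f\otimes\vc e_i,\calV)\le\eta$ for $i=1,\dots,m$, then
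\[
 q\ge\frac m2\Big(k_f\big(\eta\log^3(1/\eta)\big)-s-1\Big).
\]
For the resolvent, we also have $q\ge m\big(\log(1/\eta)/\log(1/\rho)-s-2\big)$.
\end{corollary}

\begin{proof}
Let $k=k_f(\eta\log^3(1/\eta))$, which is positive for small $\eta$. There is an index $j\ge k$ with $|c_j|>3\sqrt j\,\eta$. Otherwise, $|U_j|\le j+1$ and the exponential decay of $c_j$ would give
\[
 \calE_{k-1}(f)\le\sum_{j\ge k}(j+1)|c_j|=O\big(\eta\log^{5/2}(1/\eta)\big),
\]
contrary to the definition of $k$.

Suppose that $a=q/m<(j-s-1)/2$. Let $\vc g=B^s\vc f$, and let the columns of $F$ be the best approximations to $\vc g\otimes\vc e_i$ from $\calV$. Lemma~\ref{lem:key} with index $j-s$ and $h=1-z^2$, combined with~\eqref{eq:circle}, yields $|c_j|\le\sqrt2(1+\sqrt a)\eta\le3\sqrt j\,\eta$. This is a contradiction. The last claim is Lemma~\ref{lem:pole} with $W=\rho^sI$.
\end{proof}

\subsection{From randomized algorithms to subspaces}

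A general algorithm may multiply $A$ with vectors outside the span of those it has seen. We show that this is of no use in the worst case. Random rotations are a standard device for this purpose; see, e.g.,~\cite{WS}. We combine them with a projection that removes the extra vectors exactly.

We need the following formula, obtained by expanding the resolvent. With $R=(\zeta I-A)^{-1}$,
\begin{equation}\label{eq:dyson}
 \partial^\alpha\vc y(0)=\frac{\alpha!}{2\pi\mathrm i}\sum_{i_1,\dots,i_r}\oint f(\zeta)\,RE_{i_r}R\cdots E_{i_1}R\,\vc b\,d\zeta,
\end{equation}
where the sum runs over all sequences in which each $i$ occurs $\alpha_i$ times.

A \emph{model problem} is an input for one of the three tasks on a space $\R^p\otimes\ell^2(\mathcal I)$, with $\mathcal I$ finite or countable, that has the following properties.
\begin{itemize}
\item Each column of $A$ has finitely many nonzero entries.
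\item The right-hand sides lie in $\R^p\otimes\calS_0$, where $\calS_0\subset\ell^2(\mathcal I)$ is spanned by finitely many coordinate vectors.
\item For the derivative task, each direction has the form $\hat E_i\otimes I$ with $\hat E_i\in\R^{p\times p}$. For the parameter task, each direction has its range in $\R^p\otimes\calS_0$.
\end{itemize}
A vector in $\R^p\otimes\ell^2(\mathcal I)$ has $p$ components in $\ell^2(\mathcal I)$. We call $\calS_q$ \emph{reachable} if, for $j=1,\dots,q$, the space $\calS_j$ is spanned by $\calS_{j-1}$ and the components of $A\vc v_j$ for some $\vc v_j\in\R^p\otimes\calS_{j-1}$.

\begin{lemma}\label{lem:red}
Suppose that a task can be solved with $q$ products. Let $\vc y_1,\dots,\vc y_s$ be finitely many of the vectors requested in a model problem for it. Then there is a reachable $\calS_q$ with $\dist(\vc y_i,\R^p\otimes\calS_q)\le2\eps$ for all $i$.
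\end{lemma}

\begin{proof}
Compressing all operators to a finite subset of $\mathcal I$ preserves the norm constraints. For a large subset, it does not change the spaces reachable in $q$ steps. By strong convergence of the compressions, and~\eqref{eq:dyson} in the case of derivatives, it changes each $\vc y_i$ by at most $\eps/2$. It therefore suffices to prove the bound $\sqrt2\,\eps$ for $\ell^2(\mathcal I)=\R^{n_0}$.

For large $M$, let $U$ be uniformly distributed among the orthogonal maps of $\R^{n_0}\otimes\R^M$ that fix $\calS_0\otimes\vc e_1$ pointwise. Set $\tilde U=I_p\otimes U$. We run the algorithm on $\tilde U(A\otimes I_M)\tilde U^T$ with right-hand sides $\vc b\otimes\vc e_1$. The directions are $E_i\otimes I_M$ for the derivative task and $E_i\otimes\vc e_1\vc e_1^T$ for the parameter task. These explicit data do not depend on $U$ and are invariant under $\tilde U$. Thus the input is admissible, and the requested vectors are $\tilde U(\vc y_i\otimes\vc e_1)$.

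We generate $U$ during the run. At each moment, $U$ has been defined on a subspace $\calG$, initially $\calS_0\otimes\vc e_1$, and is conditionally uniform among all orthogonal extensions. When the algorithm submits a query or an output, we define $U^T$ on its $p$ components. For a unit vector orthogonal to $U\calG$, the value of $U^T$ is uniform on the unit sphere of $\calG^\perp$. We generate it by projecting and normalizing a fresh standard Gaussian vector $\xi$, which enlarges $\calG$ to $\calG+\operatorname{span}\{\xi\}$. To answer a query $\vc v$, we then define $U$ on the components of $(A\otimes I_M)\tilde U^T\vc v$, which adds these components to $\calG$.

At most $p(q+s)$ vectors $\xi$ are needed, and we draw that many in advance. View them as $n_0\times M$ matrices. Let $\vc u$ be the projection of $\vc e_1\in\R^M$ onto the orthogonal complement of all their rows. The expectation of $1-\|\vc u\|_2^2$ is at most $n_0p(q+s)/M$. For large $M$, there is consequently an outcome in which the algorithm succeeds and $\|\vc u\|_2^2\ge1/2$. Fix this outcome, and define $\pi(X)=X\vc u/\|\vc u\|_2^2$ for $X\in\R^{n_0\times M}$. Then
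\[
 \pi\xi=0,\qquad \pi(\vc w\otimes\vc e_1)=\vc w,\qquad (I_p\otimes\pi)(A\otimes I_M)=A(I_p\otimes\pi),\qquad \|\pi\|\le\sqrt2 .
\]
Hence $\pi\calG$ starts as $\calS_0$, is unaffected by the vectors $\xi$, and makes one step in the definition of reachability per query. Let $\calS_q$ be its final value. The map $(I_p\otimes\pi)\tilde U^T$ sends the outputs into $\R^p\otimes\calS_q$ and the requested vectors to $\vc y_i$, which proves the claim.
\end{proof}

\subsection{Proof of the direct sum theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
The upper bound follows by applying a best polynomial approximation to each right-hand side. Let $q=Q^{(m)}(f,\eps)$ and $D=\lceil(2+\delta)q/m\rceil$. Since $q\le mk_f(\eps)$, it suffices to show that
\begin{equation}\label{eq:goal}
 \calE_D(f)\le C\delta^{-1/2}\eps\log(q+2).
\end{equation}

Let $\mu$ be a probability measure on $[-1,1]$, with Jacobi matrix $J_\mu$. Apply Lemma~\ref{lem:red} with $p=1$, $A=J_\mu\otimes I_m$, $\vc b_i=\vc e_0\otimes\vc e_i$ and $\calS_0=\vc e_0\otimes\R^m$. The reachable spaces are the images of $q$-step spaces in $L^2(\mu)^m$. For every $\mu$, we thus obtain $F$ as in Lemma~\ref{lem:key}, with $g=f$, such that
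\begin{equation}\label{eq:mu}
 \int\err\,d\mu\le\Big(\int\err^2d\mu\Big)^{1/2}\le2\eps .
\end{equation}

First, by duality, there is a signed measure $\nu$ of total variation one that annihilates polynomials of degree at most $q$ and satisfies $\int f\,d\nu=\calE_q(f)$. Take $\mu=|\nu|$. The polynomial $\frac1m\operatorname{trace}F$ has degree at most $q$ and differs from $f$ by at most $\err$. Hence $\calE_q(f)\le2\eps$. This proves~\eqref{eq:goal} if $D\ge q$.

Now let $D<q$, and let $f_j$ denote the expansion of $f$ in $T_0,T_1,\dots$, truncated at degree $j$. The Lebesgue constant gives $\|f-f_q\|_\infty=O(\eps\log(q+2))$. For a fixed angle $\varphi$,
\[
 (f_q-f_D)(\cos\varphi)=2\operatorname{Re}\int f\,z^{D+1}h\,d\sigma,\qquad h(z)=\sum_{j=D+1}^qe^{-\mathrm ij\varphi}z^{j-D-1}.
\]
As for the Dirichlet kernel, $\int|h|\,d\sigma=O(\log(q+2))$. Let $\mu$ be the normalized image of $|h|\,d\sigma$ under $z\mapsto x$. Lemma~\ref{lem:key} and~\eqref{eq:mu} give
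\[
 |(f_q-f_D)(\cos\varphi)|\le4\eps\,(1+\delta^{-1/2})\int|h|\,d\sigma .
\]
Since $\varphi$ is arbitrary, \eqref{eq:goal} follows.
\end{proof}

\section{Derivatives and parameter-dependent problems}\label{sec:appl}

The remaining tasks have only one right-hand side. In each case, we construct a model problem in which many right-hand sides are hidden.

\subsection{Higher-order Fr\'echet derivatives}

We use words as coordinates and recover intermediate results by deleting prefixes, as in Nisan's method~\cite{Nisan}. Corollary~\ref{cor:main} takes the place of his rank bound.

\begin{proof}[Proof of Theorem~\ref{thm:der}]
\emph{Upper bound.} Let $\eta=\eps\Lambda^{-2r-5}$ and $k=k_f(\eta)$, and replace $f$ by $\sum_{j\le k}c_jU_j$. Horner's scheme for $A(t)$, carried out modulo the monomials $t_i^{\alpha_i+1}$, gives the derivative for this polynomial with at most $Nk$ products.

The Bernstein ellipse with parameter $1+1/j$ has distance at least $1/(4j^2)$ from $[-1,1]$, and $|U_j|\le e(j+1)$ on it. By~\eqref{eq:dyson}, the derivative belonging to $U_j$ has norm $O(j^{2r+3})$. For $j>k$, we have $|c_j|\le\eta$. Together with exponential decay, this bounds the truncation error by $O(\eta\log^{2r+4}(1/\eta))$, which is at most $\eps$ for small $\eps$.

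\emph{The model problem.} Let $\mathcal I$ be the set of finite words in the letters $0,1,\dots,d$, including the empty word, and let $p=d+1$. We identify words with coordinate vectors. By splitting off the first letter, we identify $\R^p\otimes\ell^2(\mathcal I)$ with the closed span of the nonempty words in $\ell^2(\mathcal I)$. The components of a vector $\vc v$ are then $D_0\vc v,\dots,D_d\vc v$, where $D_l$ deletes a leading letter $l$ and annihilates all other words.

On the nonempty words, let $Z$ prepend a $0$, and set $A=(Z+Z^T)/2$. Let $E_i=\vc e_i\vc e_0^T\otimes I$, which replaces a leading $0$ by $i$ and annihilates all other words. Let $\vc b$ be the word $0$, and let $\calS_0$ be spanned by the empty word.

If the word $w$ equals $0$ or starts with a nonzero letter, then $A$ acts as $J$ on the sequence $w,0w,00w,\dots$. By~\eqref{eq:res}, $Rw=\sum_{j\ge0}2u^{j+1}\,0^jw$. Say that a word has \emph{content} $\alpha$ if each letter $i\ge1$ occurs in it $\alpha_i$ times. Only such words occur in~\eqref{eq:dyson}. Each of them arises exactly once, with the factor $2^{r+1}u^{r+|w|}$, where $|w|$ is its length. By~\eqref{eq:coef},
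\begin{equation}\label{eq:words}
 \vc y:=\frac{\partial^\alpha\vc y(0)}{2^r\alpha!}=\sum_{w\text{ of content }\alpha}c_{|w|+r-1}\,w .
\end{equation}

Let $q=Q_\alpha(f,\eps)$. Lemma~\ref{lem:red} provides a reachable $\calS_q$ and a vector $\vc v_{q+1}\in\R^p\otimes\calS_q$ with $\|\vc v_{q+1}-\vc y\|_2\le\eps$. Set $\calS_{q+1}=\calS_q+\operatorname{span}\{\vc v_{q+1}\}$. Since $2D_lA\vc v=\delta_{l0}\vc v+D_lD_0\vc v$, induction shows that
\begin{equation}\label{eq:flag}
 \calS_j=\calS_{j-1}+\operatorname{span}\{\vc v_j\},\qquad D_l\calS_j\subset\calS_{j-1},\qquad j=1,\dots,q+1 .
\end{equation}

\emph{Extracting $N$ right-hand sides.} For each of the $N$ multi-indices $\nu\le\alpha$, fix a word $w_\nu$ of content $\nu$ without zeros. Define the contraction
\[
 \Gamma:\ell^2(\mathcal I)\to\ell^2\otimes\R^N,\qquad(\Gamma\vc v)_{j,\nu}=\langle\vc v,0^jw_\nu\rangle .
\]
It satisfies $B\Gamma=\Gamma D_0$. Set $\calV_j=\vc e_0\otimes\R^N+\Gamma\calS_j$. Then $\calV_0$ consists of the constants, and~\eqref{eq:flag} gives $B\calV_j\subset\calV_{j-1}$. With $\vc p_j=B\Gamma\vc v_j\in\calV_{j-1}$, the vector $\Gamma\vc v_j$ differs by a constant from $B^T\vc p_j=2J\vc p_j-B\vc p_j$. Hence $\calV_j=\calV_{j-1}+\operatorname{span}\{J\vc p_j\}$, and $\calV_{q+1}$ is a $(q+1)$-step space.

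Let $D^{(\nu)}$ be the product of operators $D_l$ that deletes the prefix $w_{\alpha-\nu}$. It is a contraction and leaves $\calS_{q+1}$ invariant. The word $w_{\alpha-\nu}0^jw_{\nu'}$ has content $\alpha$ only if $\nu'=\nu$, and then its length is $r+j$. By~\eqref{eq:words},
\[
 \Gamma D^{(\nu)}\vc y=B^{2r-1}\vc f\otimes\vc e_\nu .
\]
This vector lies within $\eps$ of $\Gamma D^{(\nu)}\vc v_{q+1}\in\calV_{q+1}$. Corollary~\ref{cor:main}, with $m=N$, $s=2r-1$ and $\eta=\eps$, gives the lower bound, as well as its improvement for the resolvent. Finally, for regular $f$, monotonicity shows that multiplying $\eps$ by a fixed power of $\Lambda$ changes $k_f(\eps)$ by a factor $1+o(1)$.
\end{proof}

If $\alpha=(1,\dots,1)$, replacing $E_i$ by $E_i+E_i^T$ does not change~\eqref{eq:words}. The lower bound with $N=2^r$ therefore also holds for symmetric directions.

\subsection{Parameter-dependent matrix functions}

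\begin{proof}[Proof of Theorem~\ref{thm:par}]
The upper bound in (a) follows by treating each point separately. In (b), Horner's scheme multiplies $A(t)$ with vector polynomials of total degrees $0,\dots,k-1$. This takes $\sum_{j<k}\binom{j+d}d=\binom{k+d}{d+1}$ products with $A$.

For the lower bounds, let $S_1,\dots,S_d$ be diagonal $m\times m$ matrices with entries in $(-1,1)$. Set $\vc c=m^{-1/2}(1,\dots,1)^T$ and $S(t)=\frac1d\sum_it_iS_i$. We use the model problem with $p=1$ and
\[
 A=J\otimes I_m,\qquad E_i=\tfrac1{2d}\,\vc e_0\vc e_0^T\otimes S_i,\qquad \vc b=\vc e_0\otimes\vc c,\qquad\calS_0=\vc e_0\otimes\R^m .
\]
The absolute row sums of $A(t)$ are at most one for $t\in[-1,1]^d$, so the input is admissible. The reachable spaces are the $q$-step spaces $\calV$, and~\eqref{eq:coef} gives
\begin{equation}\label{eq:yt}
 \vc y(t)=\big(I-B\otimes S(t)\big)^{-1}(\vc f\otimes\vc c).
\end{equation}

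(a) Let $\calP=\{t_1,\dots,t_m\}$ and $S_1=\operatorname{diag}(s_1,\dots,s_m)$ with distinct $s_j\in(0,1)$. The inversion formula for Cauchy matrices states that
\[
 \sum_{i=1}^m\frac{P_{ij}(u)}{1-t_is_lu}=u^{m-1}\delta_{jl},\qquad
 P_{ij}(u)=\frac{\prod_{l\ne j}(1-t_is_lu)\prod_{l}(1-t_ls_ju)}{\prod_{l\ne i}(t_i-t_l)\prod_{l\ne j}(s_j-s_l)} .
\]
By~\eqref{eq:yt}, we obtain $B^{m-1}\vc f\otimes\vc e_j=\sqrt m\sum_iP_{ij}(B)\vc y(t_i)$. Lemma~\ref{lem:red} provides a $q$-step space $\calV$, with $q=Q_\calP(f,\eps)$, within $2\eps$ of all $\vc y(t_i)$. Since $\calV$ is invariant under $B$, it lies within $O(\eps)$ of all $B^{m-1}\vc f\otimes\vc e_j$. Corollary~\ref{cor:main} gives both claims.

(b) Let $\ell=\lfloor\gamma k\rfloor$, with a small constant $\gamma>0$ to be fixed, and let $m=\ell^d$. Index the coordinates of $\R^m$ by the tensor grid of the zeros of $T_\ell$, and let $S_i$ multiply by the $i$th grid coordinate. Lemma~\ref{lem:red}, applied to a fine finite net, gives a $q$-step space $\calV$ with $\dist(\vc y(t),\calV)\le3\eps$ for all $t\in[-\frac12,\frac12]^d$.

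Let $M=\lceil2\Lambda\rceil$. Since $k=O(\Lambda)$, we have $d\ell\le M$ for small $\gamma$. Truncate the Neumann series of~\eqref{eq:yt} at degree $M$. On $[-\frac12,\frac12]^d$, this introduces an error of at most $2^{-M}\|\vc f\|_2\le\eps$. Projecting onto $\calV^\perp$ gives a polynomial of degree at most $M$ that is bounded by $4\eps$ on this cube.

By V.~A.~Markov's coefficient inequality~\cite{Rivlin}, a real polynomial of degree at most $M$ that is bounded by one on $[-\frac12,\frac12]$ has a $j$th coefficient of modulus at most $(2M)^j/j!$. For $j<\ell$, this is at most $(2eM/\ell)^\ell$. We apply the inequality in each variable, after taking inner products with unit vectors. The coefficient of $t^\nu$ in~\eqref{eq:yt} is
\[
 \frac{|\nu|!}{\nu!}\,d^{-|\nu|}\,B^{|\nu|}\vc f\otimes S^\nu\vc c,\qquad S^\nu=S_1^{\nu_1}\cdots S_d^{\nu_d}.
\]
Using the invariance of $\calV$ under $B$, we conclude that
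\[
 \dist(B^{d\ell}\vc f\otimes S^\nu\vc c,\calV)\le4\eps\,(2edM/\ell)^{d\ell},\qquad\nu\in\{0,\dots,\ell-1\}^d .
\]
The absolute values of the coefficients of each Lagrange polynomial for the zeros of $T_\ell$ sum to at most $4^\ell$. Hence every coordinate vector $\vc e_j\in\R^m$ is a combination of the vectors $S^\nu\vc c$ with absolute coefficient sum at most $\sqrt m\,4^{d\ell}\le8^{d\ell}$. It follows that
\[
 \dist(B^{d\ell}\vc f\otimes\vc e_j,\calV)\le4\eps\,(16edM/\ell)^{d\ell}.
\]
Because $\ell/M=O(\gamma)$, we can fix $\gamma\le1/(8d)$ such that the right-hand side is at most $\sqrt\eps$ for all small $\eps$. Corollary~\ref{cor:main} with $\eta=\sqrt\eps$ and the regularity of $f$ now give
\[
 q\ge\frac{\ell^d}2\Big(\big(\tfrac12-o(1)\big)k-d\ell-1\Big)\ge\frac{\ell^dk}6 . \qedhere
\]
\end{proof}

\subsection{Parameter-dependent linear systems}

To obtain the exact constant, we use the Zolotarev numbers
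\[
 Z_j(\omega)=\inf_{\phi}\ \max_{-1\le t\le1,\ -1/\omega\le s\le1/\omega}\Big|\frac{\phi(t)}{\phi(1/s)}\Big| ,
\]
where $\phi$ runs over the nonzero rational functions of degree at most $j$. The complement in the Riemann sphere of $[-1,1]$ and $\{\xi\in\R\cup\{\infty\}:|\xi|\ge\omega\}$ is conformally equivalent to an annulus with ratio of radii $e^{\lambda(\omega)}$. By classical results~\cite{BT,Gonchar},
\begin{equation}\label{eq:zol}
 e^{-\lambda(\omega)j}\le Z_j(\omega)\le4e^{-\lambda(\omega)j},
\end{equation}
and the infimum is attained by a real $\phi$. The algorithm below starts CG from a coarser interpolant, an idea used for stochastic collocation in~\cite{GJWZ}.

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
\emph{Upper bound.} Write $E=E_1$, $\lambda=\lambda(\omega)$, $M=\omega I-A$ and $G=M^{-1/2}EM^{-1/2}$. For a unit vector $\vc v$, the assumption $\|A\pm E\|_2\le1$ gives $|\vc v^TA\vc v|+|\vc v^TE\vc v|\le1$. Hence $\omega|\vc v^TE\vc v|\le\vc v^TM\vc v$, that is, $\|G\|_2\le1/\omega$. We have
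\[
 \vc y(t)=M^{-1/2}(I-tG)^{-1}M^{-1/2}\vc b .
\]
Let $\phi$ attain $Z_j(\omega)$. Let $\mathcal R_j$ be the space of polynomials of degree at most $j$ divided by the denominator of $\phi$. For $|s|\le1/\omega$, the function
\[
 t\mapsto\frac{1-\phi(t)/\phi(1/s)}{1-ts}
\]
belongs to $\mathcal R_j$ and approximates $1/(1-ts)$ with relative error at most $Z_j(\omega)$. Thus $\vc y$ lies within $O(e^{-\lambda j})$ of $\mathcal R_j\otimes\R^n$, uniformly on $[-1,1]$. Here and below, constants depend only on $\omega$.

Choose $j+1$ nodes in $[-1,1]$ that maximize the modulus of the interpolation determinant for $\mathcal R_j$. By Cramer's rule, their Lagrange functions are bounded by one. Interpolating values of $\vc y$ that have errors at most $e^{-\lambda j}$ therefore gives a uniform error $O((j+1)e^{-\lambda j})$.

Set $h=\lceil\sqrt\Lambda\rceil$. Starting from the zero function, construct these interpolants for $j=h,2h,\dots$. The error $\eps$ is reached at some $j_*\sim\Lambda/\lambda$. At each node, run CG with the previous interpolant as the initial guess. After $l+1$ products, CG has multiplied the Euclidean error by at most $2\sqrt\kappa\,\rho^l$. Each node thus needs $(\lambda h+O(\log\Lambda))/\log(1/\rho)$ products. The total number of nodes is asymptotic to $j_*^2/(2h)$, which proves the upper bound.

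\emph{Lower bound.} Fix $0<\tau\le1/2$, and set
\[
 \omega'=\omega-2\rho\tau^2,\qquad \omega_\tau=\omega'/(1-\tau)\ge\omega .
\]
Let $S=\operatorname{diag}(s_1,\dots,s_m)$ with $|s_j|\le1/\omega_\tau$, and let $\vc c=m^{-1/2}(1,\dots,1)^T$. On $\R^m\oplus(\ell^2\otimes\R^m)$, consider
\[
 A+tE=\begin{bmatrix}t\omega'S&\tau\,\vc e_0^T\otimes I_m\\ \tau\,\vc e_0\otimes I_m&J\otimes I_m\end{bmatrix},\qquad
 \vc b=\begin{bmatrix}\vc c\\0\end{bmatrix}.
\]
For $|t|\le1$, the absolute row sums are at most one. With $p=1$ and $\calS_0=\R^m\oplus(\vc e_0\otimes\R^m)$, this is a model problem. Its reachable spaces are $\R^m\oplus\calV$, where $\calV$ is a $q$-step space. Block elimination, using $c_0=2\rho$, shows that the second block of $\vc y(t)$ equals
\[
 \vc f\otimes\vc w(t),\qquad \vc w(t)=\frac\tau{\omega'}(I-tS)^{-1}\vc c .
\]
Let $q=Q_{[-1,1]}(f,\eps)$. For any $t_1,\dots,t_m\in[-1,1]$, Lemmas~\ref{lem:red} and~\ref{lem:pole} give
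\begin{equation}\label{eq:vol}
 \rho^q\Big(\frac\tau{\omega\sqrt m}\Big)^m\,\Big|\det\Big[\frac1{1-t_is_j}\Big]_{i,j=1}^m\Big|\le\Big(\frac{2\eps}{\rho^2}\Big)^m .
\end{equation}

We choose the pairs $(t_i,s_i)$ one at a time. By Cauchy's determinant formula, appending $(t,s)$ to the first $j$ pairs multiplies the determinant by
\[
 \frac1{1-ts}\,\frac{\phi(t)}{\phi(1/s)},\qquad \phi(t)=\prod_{i=1}^j\frac{t-t_i}{1-ts_i}.
\]
The modulus of this factor can be made at least $Z_j(\omega_\tau)/2$. By~\eqref{eq:zol}, the determinant in~\eqref{eq:vol} then has modulus at least $2^{-m}e^{-\lambda(\omega_\tau)m^2/2}$. Taking logarithms gives, for fixed $\tau$,
\[
 q\log(1/\rho)\ge m\Lambda-\tfrac12\lambda(\omega_\tau)m^2-O(m\log(m+1)).
\]
For $m=\lfloor\Lambda/\lambda(\omega_\tau)\rfloor$, the right-hand side is asymptotic to $\Lambda^2/(2\lambda(\omega_\tau))$. Letting first $\eps\to0$ and then $\tau\to0$ concludes the proof.
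\end{proof}

\end{document}
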